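# A Polylogarithmic Warmup Makes Smooth Homogeneous Networks Stable to SGD Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study independent runs of SGD spawned from one checkpoint of a smooth homogeneous network trained with cross-entropy. For stepsize $\eta$ and checkpoint loss $\epsilon$, we show that the runs follow gradient flow and stay linearly connected for $\exp((\eta\epsilon)^{-p})$ units of time, where $p$ is explicit and cannot be improved in general. The standard analysis of SGD as a discretized flow covers only logarithmic time. The improvement comes from bounding the expansion of the dynamics by the growth of the weight norm, so that $T$ steps amplify noise by only $\mathrm{polylog}(T)$. The result holds at any depth and width, and allows the features to move.

## 1 Introduction

Weight averaging is used in model soups (Wortsman et al., 2022) and in post-local SGD (Lin et al., 2020). It relies on a phenomenon identified by Frankle et al. (2020). If a network is trained briefly, copied, and each copy is then trained with its own minibatches, the error stays low on the whole segment between the final weights. The copies are *linearly connected*, and the checkpoint is *stable to SGD noise*. The shared warmup can be a small fraction of training.

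Existing theory does not explain why a short warmup controls a much longer run. For a nonconvex loss, the usual bounds let nearby trajectories separate exponentially fast. The same obstacle stands behind the question, raised by Elkabetz & Cohen (2021), of whether gradient flow describes discrete training of deep networks. They carry out such a comparison for deep linear networks, and support the nonlinear case with experiments. We ask:

***How long does a shared warmup keep independent SGD runs on a deep nonlinear network together?***

**Contributions.** We answer this question for smooth homogeneous networks, the setting of the gradient descent analysis of Lyu & Li (2020).

- Once the data are fit, SGD noise is amplified only polylogarithmically in time (Theorem 1). At a fixed stepsize, if the margin stays bounded away from zero, a warmup of $\mathrm{polylog}(T)$ steps keeps the copies connected for $T$ steps (Corollary 2).
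- From any initialization whose gradient flow fits the data, stepsize $1/\mathrm{polylog}(T)$ suffices to follow the flow for $T$ steps (Corollary 3). For semialgebraic networks whose flow ends at a local maximizer of the margin, the horizon is infinite (Theorem 2).
- The exponent in the horizon is optimal at degree two (Theorem 3). Smoothness is necessary: with ReLU, the copies can disconnect in polynomial time (Theorem 4).

**Organization.** Sections 2 and 3 give related work and the setup. Section 4 contains the guarantees, Section 5 the lower bounds, and Section 6 a discussion. Complete proofs are in the appendices.

**Notation.** $\|\cdot\|$ is the Euclidean norm, $\hat w=w/\|w\|$, and $\mathbb E_t$ conditions on the first $t$ steps. Positive constants $C,c$ may change from line to line.

**Table 1.** Horizon $\eta T$ over which spawned runs stay connected. Here $L$ is the degree of homogeneity, $\kappa$ is the curvature-to-margin ratio of Theorem 1, and $p_*=L/(2(\kappa-1))$.

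| Analysis | Horizon |
|---|---|
| Lipschitz gradient (Section 3.2) | logarithmic in $1/(\eta\epsilon)$ |
| Hessian bounded by the loss (Section 3.2) | polynomial in $1/(\eta\epsilon)$ |
| Corollary 1 | $\exp((\eta\epsilon)^{-p})$ for every $p<p_*$ |
| Theorem 3 ($L=2$) | can fail at $\exp((\eta\epsilon)^{-p})$ for every $p>p_*$ |
| Theorem 4 (ReLU) | can fail at $\epsilon^{-11}$ |

## 2 Related Work

**Mode Connectivity.** Kuditipudi et al. (2019) and Shevchenko & Mondelli (2020) construct piecewise linear low-loss paths between solutions. Ferbach et al. (2024) prove linear connectivity modulo permutations for wide two-layer networks trained by SGD, with error bounds that grow exponentially in the training time. Sharma et al. (2024) observe that spawned runs are connected along their whole trajectories. We are not aware of an earlier guarantee for spawned runs that holds at arbitrary depth and width over a superpolynomial horizon.

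**Stability of Gradient Methods.** Hardt et al. (2016) bound the divergence of nonconvex SGD under decaying stepsizes. The closest work to ours is Elkabetz & Cohen (2021). They bound discretization error by the exponential of the integrated negative curvature, and bound that curvature for homogeneous networks by loss derivatives and weight norms. Richards & Kuzborskij (2021) and Taheri & Thrampoulidis (2024) use related weak convexity bounds for wide shallow networks. The first half of our Lemma 2 is an inequality of this kind. The new step is to charge it to the growth of the weight norm, along each stochastic trajectory. For linear logistic regression, Crawshaw et al. (2025) show that after a warmup, the error between many local steps and one large step is of second order in the loss. Our Lemma 3 treats noise and discretization in the same way.

**Homogeneous Networks.** Lyu & Li (2020) show that a smoothed margin increases along gradient flow, and Ji & Telgarsky (2020) show that the flow converges in direction. We use both arguments. The limit need not maximize the margin locally (Vardi et al., 2022). Schechtman & Schreuder (2025) show that the limit directions of SGD are critical for the margin. These results describe a single run, and do not compare two runs.

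## 3 Preliminaries

### 3.1 Problem Setup

There are $n$ training examples. For each example $i$, the set $J_i$ indexes its incorrect classes, and $J_1,\dots,J_n$ partition $\{1,\dots,N\}$. For $j\in J_i$, let $f_j(w)$ be the correct logit minus the corresponding incorrect logit. The cross-entropy loss is
$$F(w)=\frac1n\sum_{i=1}^n\ell_i(w),\qquad \ell_i(w)=\log\Big(1+\sum_{j\in J_i}e^{-f_j(w)}\Big).$$
The logistic loss is the case $|J_i|=1$.

**Assumption 1.** Each $f_j$ is positively homogeneous of degree $L\ge1$ and has a locally Lipschitz gradient on $\mathbb R^d\setminus\{0\}$.

This covers bias-free fully connected and convolutional networks with linear, monomial or squared-ReLU activations. By compactness there are $G,H>0$ and $\delta_0\in(0,1/2]$ such that, for $\|u\|=1$ and $\|v\|\le\delta_0$,
$$\|\nabla f_j(u)\|\le G,\qquad f_j(u+v)\le f_j(u)+\langle\nabla f_j(u),v\rangle+\tfrac H2\|v\|^2. \tag{1}$$
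We fix such constants. Assumption 1 is in force everywhere except in Theorem 4.

For $j\in J_i$, put $p_j=e^{-f_j}/(1+\sum_{k\in J_i}e^{-f_k})$. SGD draws independent uniform minibatches of any size, so that
$$w_{t+1}=w_t+\eta\sum_j\xi_{t,j}\,p_j(w_t)\nabla f_j(w_t),\qquad \xi_{t,j}\in[0,1],\quad \mathbb E_t\xi_{t,j}=\tfrac1n,\quad\sum_j\xi_{t,j}\ge1.$$
Gradient flow is the solution of $\dot z=-\nabla F(z)$ in $\mathbb R^d\setminus\{0\}$. The margin and the smoothed margin of Lyu & Li (2020) are
$$m(w)=\min_jf_j(\hat w),\qquad \tilde\gamma(w)=\frac{q(w)}{\|w\|^L},\qquad q(w)=-\log\big(e^{nF(w)}-1\big).$$
Thus $\tilde\gamma(w)>0$ exactly when $F(w)<(\log2)/n$. In that case we say that $w$ *fits the data*. Each $f_j$ is $2G$-Lipschitz on the unit sphere, so
$$\|\hat w-\hat z\|\le\frac{2\|w-z\|}{\|z\|},\qquad |m(w)-m(z)|\le\frac{4G\|w-z\|}{\|z\|}. \tag{2}$$
Several runs are *connected at time $t$* if every convex combination of their iterates has zero training error.

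### 3.2 Baseline Guarantees

If one uses only that $\nabla F$ is Lipschitz, Grönwall's inequality lets a perturbation grow by $\exp(O(\eta T))$. The resulting horizon is logarithmic in the inverse noise level.

A better baseline uses $\|\nabla^2F(w)\|=O(F(w)\|w\|^{2L-2})$. By the rates of Lyu & Li (2020), this is $O(1/\tau)$ at flow time $\tau$, which gives polynomial growth and a polynomial horizon. However, $\|z(\tau)\|^L$ has order $\log\tau$. Passing from time $\tau$ to a power of $\tau$ therefore changes the weight norm by only a constant factor. Our horizon lets it grow by a power of $1/(\eta\epsilon)$.

## 4 Stability to SGD Noise

### 4.1 Statement of Results

**Theorem 1.** *Let $\gamma>0$, $\kappa>\max\{1,H/(L\gamma)\}$ and $\alpha\in(0,1)$. There are $\delta_1,C>0$, depending only on $N,L,G,H,\delta_0,\gamma,\kappa,\alpha$, with the following property. Let $z$ be the gradient flow from a point $z_0$ with $\tilde\gamma(z_0)\ge\gamma$ and $\|z_0\|\ge1$. Then for all $w_0$, $\eta>0$, $T\ge0$ and $\delta\in(0,\delta_1]$, SGD from $w_0$ satisfies*
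$$\Pr\Big[\max_{t\le T}\frac{\|w_t-z(\eta t)\|}{\|z(\eta t)\|}>\delta\Big]\le C\,\frac{\|w_0-z_0\|^2+\eta F(z_0)^{1-\alpha}}{\delta^2}\Big(\frac{\|z(\eta T)\|}{\|z_0\|}\Big)^{2(\kappa-1)}.$$
*The last factor is at most $C\log^{2(\kappa-1)/L}(e+\eta T)$.*

The dimension enters only through the listed constants. The theorem assumes nothing about the trajectories after their starting points.

**Corollary 1.** *Let $\gamma,\kappa$ be as above and $0<p<L/(2(\kappa-1))$. There are $\delta_1,C,c>0$ such that the following holds. Spawn $M$ runs with stepsize $\eta\le1$ from a checkpoint $w_0$ with $\tilde\gamma(w_0)\ge\gamma$, $\|w_0\|\ge1$ and loss $\epsilon$. Let $z$ be the flow from $w_0$, let $\delta\le\delta_1$, and suppose that*
$$\log(e+\eta T)\le(\eta\epsilon)^{-p}.$$
*With probability at least $1-CM\delta^{-2}(\eta\epsilon)^c$, at every time $t\le T$, every convex combination $\bar w$ of the $M$ iterates satisfies*
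$$\|\bar w-z(\eta t)\|\le\delta\|z(\eta t)\|,\qquad m(\bar w)\ge\tilde\gamma(z(\eta t))-4G\delta\ge\gamma/2.$$

Averaging thus keeps the margin gained after the split, up to $4G\delta$. The next result expresses the guarantee in terms of the length of the warmup.

**Corollary 2.** *Fix $\eta,\gamma>0$ and $M$, and run SGD from any initialization. Given $T$, spawn $M$ copies at step $T_0=\lceil\log^KT\rceil$ and run each for $T$ steps. If $K=K(L,G,H,\gamma)$ is large enough, then on the event $\liminf_tm(w_t)>\gamma$ for the original run, the conditional probability given $w_{T_0}$ that the copies are connected throughout tends to one as $T\to\infty$.*

With a small stepsize, the runs can be spawned at initialization.

**Corollary 3.** *Suppose that the flow $z$ from $w_0$ eventually fits the data. Let $\gamma_\infty=\lim_\tau\tilde\gamma(z(\tau))$ and $\kappa>\max\{1,H/(L\gamma_\infty)\}$. There is $C$ such that for all $\eta\le1$, all $T$ and all sufficiently small $\delta$,*
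$$\Pr\Big[\max_{t\le T}\frac{\|w_t-z(\eta t)\|}{\|z(\eta t)\|}>\delta\Big]\le\frac{C\eta}{\delta^2}\log^{2(\kappa-1)/L}(e+\eta T).$$

Here $C$ also depends on the initial part of the flow.

**Theorem 2.** *In the setting of Corollary 3, suppose that the $f_j$ are semialgebraic and that $\hat z(\tau)$ converges to a local maximizer of $m$ on the unit sphere, not necessarily strict. For every $\delta>0$ there is $C$ such that, for all $\eta\le1$,*
$$\Pr\Big[\sup_{t\ge0}\|\hat w_t-\hat z(\eta t)\|>\delta\Big]\le C\eta.$$

### 4.2 Proof Sketch

We compare every run with the flow, whose margin never decreases. The following lemma is essentially due to Lyu & Li (2020).

**Lemma 1.** *If $\tilde\gamma(z(0))\ge\gamma>0$, the flow exists for all time, $\tilde\gamma(z(\tau))$ is nondecreasing, and $\|z(\tau)\|$ increases to infinity. Moreover, $\|z(\tau)\|^L\le\|z(0)\|^L+C\log(e+\tau)$.*

The loss is convex in the logits, so only the curvature of the network can push two trajectories apart. That curvature is weighted by the numbers $p_j$. By Euler's identity, the same weights drive the growth of the norm. Define
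$$\chi(w)=\frac{\langle-\nabla F(w),w\rangle}{\|w\|^2},$$
which is the growth rate of $\log\|w\|$ under the flow.

**Lemma 2.** *If $m(w),m(z)\ge H/(L\kappa)$ and $\|w-z\|\le\delta_0\min\{\|w\|,\|z\|\}$, then*
$$-2\langle\nabla F(w)-\nabla F(z),w-z\rangle\le\kappa\big(\chi(w)+\chi(z)\big)\|w-z\|^2.$$

For two flows, Lemma 2 says that
$$\Phi=\frac{\|w-z\|^2}{(\|w\|\,\|z\|)^\kappa}$$
is nonincreasing. It matters that both norms appear. Two networks at a small angle can have losses of different orders of magnitude, and each trajectory pays for its own share of the expansion.

For SGD, the expectation of $\Phi$ increases only by terms quadratic in the step lengths. These have total size $O(\eta F(z_0)^{1-\alpha})$ over the whole run (Lemma 3). Markov's inequality at the first time of separation then gives Theorem 1.

For Theorem 2, we restart the comparison whenever the norm has grown by a constant factor. A Łojasiewicz argument bounds the angle travelled by the margin gained, and little margin can be gained near a local maximizer.

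## 5 Lower Bounds

### 5.1 Statement of Results

Both examples are convolutional networks with one filter $w\in\mathbb R^3$ and fixed output weights $\pm1$. They are trained on three examples with the logistic loss and batch size one. Two runs have a *barrier at time $T$* if both have zero training error, but some point on the segment between them misclassifies two of the three examples.

**Theorem 3.** *Let $\kappa>1$ and $p>1/(\kappa-1)$. There are a network with quadratic activation ($L=2$), constants $H,\gamma$ with $H/(L\gamma)<\kappa$, and $c>0$, such that the following holds. For every $\eta\le1$ there are checkpoints with $\tilde\gamma(w_0)\ge\gamma$ and arbitrarily small loss $\epsilon$ such that, for each $T$ with*
$$\log(\eta T)\ge(\eta\epsilon)^{-p},$$
*two independent runs have a barrier at time $T$ with probability at least $c$.*

For $L=2$, this matches Corollary 1 at every value of $\kappa$.

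**Theorem 4.** *There is a homogeneous ReLU network with checkpoints of margin at least $1/2$ and arbitrarily small loss $\epsilon$ such that the following holds. For every $\eta\le1$ and each $T$ with $\eta T\ge\epsilon^{-11}$, two independent runs have a barrier at time $T$ with probability at least $1/5$.*

### 5.2 Proof Sketch

The filter is $w=(x,y,s)$. At the checkpoint, $x$ carries the margin. The coordinate $y$ starts at zero, and either sign of $y$ improves the margin, so the minibatches choose that sign. The coordinate $s$ grows in both runs and harms two examples, which is safe as long as $|y|$ is large. Interpolating between runs with opposite signs cancels $y$ and leaves $s$.

With the quadratic activation, $y$ receives noise of size about $\sqrt{\eta\epsilon}$ and then grows roughly like $x^\kappa$. It overtakes $x$ when $x^2\approx(\eta\epsilon)^{-1/(\kappa-1)}$, and $x^2$ has order $\log(\eta T)$. With ReLU, $y$ leaves zero at full speed however small the noise is.

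## 6 Discussion

**Why Stability Can Come Early.** The total variance of all future noise is roughly proportional to the current loss. Its amplification is a power of the weight norm, which is logarithmic in time. A warmup only has to make the first quantity small relative to the second. It does not have to wait for the direction to converge.

**Limitations and Future Work.** Our guarantees need either a checkpoint that fits the data or a small stepsize, so they do not locate the onset of stability during an early phase with large noise. They show that the runs stay close, whereas connected networks in experiments can be far apart. The exponent $p$ is small when the margin is small, and we prove its optimality only for $L=2$. The checkpoints in Theorems 3 and 4 are specially chosen. It remains open whether typical checkpoints of ReLU networks admit a bound like Theorem 1.

## A Proofs for Section 4

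Let $\mathcal A$ be the family of nonempty subsets of $\{1,\dots,N\}$ that meet each $J_i$ at most once, and put $f_A=\sum_{j\in A}f_j$. Expanding the product $e^{nF}$ gives
$$q=-\log\sum_{A\in\mathcal A}e^{-f_A}.$$
The weights $\pi_A=e^{q-f_A}$ sum to one. Their entropy is $\sum_A\pi_Af_A-q$, and it is at most $\log|\mathcal A|\le N$. If $m(w)\ge0$, then $\min_Af_A=\min_jf_j$, so
$$\tilde\gamma(w)\le m(w)\le\sum_A\pi_Af_A(\hat w)\le\tilde\gamma(w)+\frac N{\|w\|^L}. \tag{3}$$
The first inequality holds for every $w\ne0$. Also, $e^{-q}/2\le nF\le e^{-q}$ when $q\ge0$.

### A.1 Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Write $r=\|z\|$, $u=\hat z$, and
$$\mu=\sum_A\pi_Af_A(u),\qquad v=(I-uu^\top)\sum_A\pi_A\nabla f_A(u).$$
By Euler's identity, $\nabla q(z)=r^{L-1}(v+L\mu u)$, and $\dot z$ is a positive multiple of this vector. Hence $r$ increases while $\tilde\gamma>0$. With primes denoting derivatives in $\log r$,
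$$u'=\frac v{L\mu},\qquad \tilde\gamma'=\frac{\|v\|^2}{L\mu}+L(\mu-\tilde\gamma)\ge\|v\|\,\|u'\|. \tag{4}$$
So $\tilde\gamma$ is nondecreasing. It follows that $\dot r\le NGr^{L-1}e^{-\gamma r^L}$, and therefore $\frac d{d\tau}e^{\gamma r^L/2}\le C$. This gives the bound on $r$ and global existence. Finally, $\dot r$ is bounded below by a positive constant on each bounded range of $r\ge r(0)$, so $r\to\infty$. ∎

**Proof of Lemma 2.** The loss is a convex function of $(f_j)_j$ with partial derivatives $-p_j/n$. By (1) and homogeneity,
$$\begin{aligned}F(z)&\ge F(w)-\frac1n\sum_jp_j(w)\big(f_j(z)-f_j(w)\big)\\&\ge F(w)+\langle\nabla F(w),z-w\rangle-\frac{H\|w\|^{L-2}}{2n}\sum_jp_j(w)\,\|z-w\|^2.\end{aligned}$$
By Euler's identity and the margin condition,
$$\kappa\chi(w)=\frac{\kappa L}{n\|w\|^2}\sum_jp_j(w)f_j(w)\ge\frac{H\|w\|^{L-2}}n\sum_jp_j(w).$$
Thus $F(z)\ge F(w)+\langle\nabla F(w),z-w\rangle-\frac\kappa2\chi(w)\|z-w\|^2$. Add the same inequality with $w$ and $z$ exchanged. ∎

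### A.2 Proof of Theorem 1

Choose $\beta\in(0,\alpha/3]$ with $(1-\beta)\gamma\ge H/(L\kappa)$. Then choose $\delta_1$ with
$$4\delta_1\le\delta_0,\qquad 4G\delta_1\le\beta\gamma,\qquad(1-\delta_1)^L\ge1-\beta.$$
Put $\gamma_0=\tilde\gamma(z_0)$ and $\nu=\eta F(z_0)^{1-\alpha}$. Write
$$\rho_t=\|w_t\|,\quad r_t=\|z(\eta t)\|,\quad\Delta_t=w_t-z(\eta t),\quad a_t=w_{t+1}-w_t,\quad b_t=z(\eta t+\eta)-z(\eta t).$$
Let $l_t$ be the length of the flow on $[\eta t,\eta t+\eta]$, and let $D_t=\|a_t\|+l_t$. Let $S$ be the first $t$ with $\|\Delta_t\|>\delta r_t$.

We may assume that $S\ge1$ and that $\nu$ is below any fixed small constant, since otherwise the claimed bound exceeds one for large $C$. For $t<S$, Lemma 1 and (2) give
$$m(w_t)\ge(1-\beta)\gamma_0,\qquad\rho_t\ge(1-\delta_1)r_t\ge(1-\delta_1)r_0. \tag{5}$$

**Lemma 3.** *For $t<S$ we have $D_t\le\delta_1r_t$. Moreover, $\sum_{t<S}D_t^2\le C\nu$ on every sample path.*

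*Proof.* Let $m(w)\ge(1-\beta)\gamma_0$ and $\rho=\|w\|\ge(1-\delta_1)r_0$. Consider any vector $V=\sum_j\xi_jp_j(w)\nabla f_j(w)$ with $\xi_j\in[0,1]$. We have $\gamma_0\rho^L\ge(1-\beta)q(z_0)$ and $(1-2\beta)(1-\beta)\ge1-\alpha$. Hence
$$\|V\|\le NG\rho^{L-1}e^{-(1-\beta)\gamma_0\rho^L}\le NG\rho^{L-1}e^{-\beta\gamma\rho^L}e^{-(1-\alpha)q(z_0)}\le\frac{CF(z_0)^{1-\alpha}}{\rho^2}.$$
Euler's identity also gives
$$\langle V,\hat w\rangle\ge\frac{L\gamma}2\rho^{L-1}\sum_j\xi_jp_j(w)\ge\frac{L\gamma}{2G}\|V\|.$$
Applied to an SGD step, these bounds give $\|a_t\|\le C\nu/\rho_t^2$ and $\|a_t\|\le C(\rho_{t+1}-\rho_t)$. Integrated along the flow, they give $l_t\le C\nu/r_t^2$ and $l_t\le C(r_{t+1}-r_t)$. Since $\nu$ is small, $D_t\le\delta_1r_t$ and $\rho_{t+1}\le2\rho_t$. Therefore
$$\sum_{t<S}\|a_t\|^2\le C\nu\sum_{t<S}\frac{\rho_{t+1}-\rho_t}{\rho_t^2}\le C\nu\sum_{t<S}\Big(\frac1{\rho_t}-\frac1{\rho_{t+1}}\Big)\le C\nu.$$
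The sum of $l_t^2$ is bounded in the same way. ∎

**The first-order term.** Fix $t<S$ and define
$$X_t=\frac{\langle a_t,w_t\rangle}{\rho_t^2}+\log\frac{r_{t+1}}{r_t}.$$
Both summands are nonnegative, and
$$X_t\le\frac{2D_t}{r_t},\qquad\frac{\rho_{t+1}r_{t+1}}{\rho_tr_t}\ge1+X_t,\qquad\mathbb E_tX_t=\int_{\eta t}^{\eta t+\eta}\big(\chi(w_t)+\chi(z(\tau))\big)\,d\tau. \tag{6}$$
Since the stochastic gradient is unbiased,
$$2\,\mathbb E_t\langle\Delta_t,a_t-b_t\rangle=-2\int_{\eta t}^{\eta t+\eta}\langle\Delta_t,\nabla F(w_t)-\nabla F(z(\tau))\rangle\,d\tau.$$
Split $\Delta_t=(w_t-z(\tau))+(z(\tau)-z(\eta t))$. The first part has norm at most $\|\Delta_t\|+l_t\le2\delta_1r_t$, so Lemma 2 applies to it by (5). The second part has norm at most $l_t$. Using $\eta\|\nabla F(w_t)\|\le\mathbb E_t\|a_t\|$, we obtain
$$\begin{aligned}2\,\mathbb E_t\langle\Delta_t,a_t-b_t\rangle&\le\kappa(\|\Delta_t\|+l_t)^2\,\mathbb E_tX_t+2l_t\,\mathbb E_tD_t\\&\le\kappa\|\Delta_t\|^2\,\mathbb E_tX_t+C\,\mathbb E_tD_t^2.\end{aligned} \tag{7}$$
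The last step uses $(\|\Delta_t\|+l_t)^2\le\|\Delta_t\|^2+l_tr_t$ and (6).

**The potential.** Let $\Phi_t=\|\Delta_t\|^2/(\rho_tr_t)^\kappa$. For $X\ge0$,
$$1-\kappa X\le(1+X)^{-\kappa}\le\min\{1,\ 1-\kappa X+\kappa^2X^2\}.$$
Also $X_t\|\Delta_t\|\le D_t$ and $\|a_t-b_t\|\le D_t$. By (6),
$$\begin{aligned}(\rho_tr_t)^\kappa\Phi_{t+1}&\le(1+X_t)^{-\kappa}\big(\|\Delta_t\|^2+2\langle\Delta_t,a_t-b_t\rangle+D_t^2\big)\\&\le\|\Delta_t\|^2-\kappa X_t\|\Delta_t\|^2+2\langle\Delta_t,a_t-b_t\rangle+CD_t^2.\end{aligned}$$
Take expectations and apply (7). The first-order terms cancel, leaving
$$\mathbb E_t\Phi_{t+1}\le\Phi_t+Cr_0^{-2\kappa}\,\mathbb E_tD_t^2.$$
Summing over $t<S\wedge T$ and using Lemma 3 gives
$$\mathbb E\,\Phi_{S\wedge T}\le Cr_0^{-2\kappa}\big(\|\Delta_0\|^2+\nu\big).$$
If $S\le T$, then $\rho_S\le2r_S$ by Lemma 3, and so $\Phi_S\ge2^{-\kappa}\delta^2r_T^{2-2\kappa}$. Markov's inequality and $r_0\ge1$ prove the probability bound. Lemma 1 bounds $r_T/r_0$. ∎

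### A.3 Proofs of the Corollaries

**Corollary 1.** Choose $\alpha$ so that $c=1-\alpha-2p(\kappa-1)/L$ is positive. Apply Theorem 1 to each run with $z_0=w_0$, use $\eta\epsilon^{1-\alpha}\le(\eta\epsilon)^{1-\alpha}$, and take a union bound. The ball of radius $\delta\|z(\eta t)\|$ around $z(\eta t)$ is convex, and (2) gives the margin bound. ∎

**Corollary 2.** On the stated event there are $t_0$ and $\gamma'>\gamma$ with $m(w_t)\ge\gamma'$ for $t\ge t_0$. For such $t$, Euler's identity gives $0\le f_j(w_t)\le G\rho_t^L/L$, and hence
$$\rho_{t+1}^2-\rho_t^2\ge\frac{2\eta L\gamma\rho_{t_0}^L}{1+N}\,e^{-G\rho_t^L/L}.$$
If $\rho_t^L\le\frac L{2G}\log t$, summing gives $\rho_t^2\ge c(t-t_0)t^{-1/2}$, a contradiction for large $t$. So $\rho_t^L>\frac L{2G}\log t$ eventually. By (3), for large $t$ we have $\tilde\gamma(w_t)\ge\gamma$ and $F(w_t)\le t^{-L\gamma/(2G)}$.

Apply Theorem 1 at $w_{T_0}$ with $\alpha=1/2$, $\kappa=1+H/(L\gamma)$ and $\delta=\delta_1$. As in Corollary 1, the copies fail to stay connected with conditional probability at most
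$$CM\eta\,T_0^{-L\gamma/(4G)}\log^{2(\kappa-1)/L}(e+\eta T).$$
This tends to zero when $K>8GH/(L^3\gamma^2)$. ∎

**Corollary 3.** Choose $\gamma<\gamma_\infty$ with $\kappa>H/(L\gamma)$. Choose $\tau_0$ with $\tilde\gamma(z(\tau_0))\ge\gamma$ and $\|z(\tau_0)\|\ge1$, and put $t_0=\lceil\tau_0/\eta\rceil$. Define $\Delta_t$ and $S$ as above.

For $t<S\wedge t_0$, the iterates and the flow lie in a fixed compact set that avoids the origin. On this set the sample gradients are bounded and $\nabla F$ is Lipschitz. Expanding the square gives
$$\mathbb E_t\|\Delta_{t+1}\|^2\le(1+C\eta)\|\Delta_t\|^2+C\eta^2.$$
Thus $\mathbb E\|\Delta_{S\wedge t_0}\|^2\le C\eta$ and $\Pr[S\le t_0]\le C\eta/\delta^2$. On the event $S>t_0$, apply Theorem 1 from the pair $(w_{t_0},z(\eta t_0))$ and take expectations. ∎

### A.4 Proof of Theorem 2

Constants in this subsection may depend on the whole network. We use two standard facts.

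**Fact 1** (Łojasiewicz inequality; Bochnak et al., 1998). *If $\phi\ge0$ is continuous and semialgebraic on a compact semialgebraic set and has a zero, then $\mathrm{dist}(\cdot,\phi^{-1}(0))\le C\phi^b$ for some $b>0$.*

**Fact 2** (Sard theorem and Kurdyka–Łojasiewicz inequality; Bolte et al., 2007). *Let $h$ be semialgebraic and locally Lipschitz near a compact set. There are a finite nonempty set $\mathcal V\subset\mathbb R$ and $\theta\in(0,1)$ such that $\mathrm{dist}(h(u),\mathcal V)^\theta\le C\|v\|$ for all $u$ in the compact set and all Clarke subgradients $v\in\partial h(u)$.*

The next lemma is a uniform version of the length argument of Ji & Telgarsky (2020), transferred to SGD by Theorem 1. Lai & Song (2025) prove bounds of a similar form for the subgradient method.

**Lemma 4.** *For every $\gamma>0$ there are a continuous increasing function $\psi$ and $b,C>0$ with the following property. Let $\eta\le1$, $m(w_0)\ge3\gamma$, and let $R=\|w_0\|$ be sufficiently large. With probability at least $1-C\eta$, for all $t$ we have $m(w_t)\ge2\gamma$, $\|w_t\|\ge R$, and*
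$$\|\hat w_t-\hat w_0\|\le\psi(m(w_t))-\psi(m(w_0))+CR^{-b}.$$

*Proof.* First consider a flow with $\tilde\gamma\ge\gamma$ and $r\ge1$, in the notation of (4). Let $h(w)=\min_Af_A(\hat w)$. On the product of the sphere and the simplex, define $\phi(u,\pi)=\sum_A\pi_Af_A(u)-h(u)$. By (3), $\phi\le N/r^L$ along the flow.

Fact 1 gives a zero $(u_1,\pi_1)$ of $\phi$ within distance $Cr^{-b}$ of $(u,\pi)$. At that zero, $\pi_1$ is supported on minimizing sets $A$, so $v(u_1,\pi_1)\in\partial h(u_1)$. Both $v$ and $h$ are Lipschitz. By Fact 2 and (3), after decreasing $b$,
$$\mathrm{dist}(\tilde\gamma,\mathcal V)^\theta\le C(\|v\|+r^{-b}).$$
Treating $\|v\|<r^{-b}$ and $\|v\|\ge r^{-b}$ separately in (4), we get almost everywhere
$$\|u'\|\le Cr^{-b}+(\psi\circ\tilde\gamma)',\qquad\psi(y)=C\int_0^y\mathrm{dist}(x,\mathcal V)^{-\theta}\,dx.$$
The function $\psi$ is Hölder continuous on bounded intervals. Integrate in $\log r$, use (3), and decrease $b$ again:
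$$\|\hat z(\tau)-\hat z(0)\|\le\psi(m(z(\tau)))-\psi(m(z(0)))+C\|z(0)\|^{-b}. \tag{8}$$

Now divide the SGD run into stages. Stage $k$ starts at an iterate of norm $R_k$. We compare it with the flow from that iterate, and end the stage at the first step at which this flow has norm at least $4R_k$. For large $R$, that norm is at most $5R_k$.

Suppose that the stage starts with $\tilde\gamma\ge\gamma$. By Theorem 1 with $\alpha=1/2$, the relative error stays at most $1/R_k$, except with conditional probability
$$C\eta R_k^2e^{-\gamma R_k^L/2}\le C\eta/R_k.$$
On success, $R_{k+1}\ge2R_k$. By Lemma 1, (2) and (3), the margin drops by at most $C/R_k$ during the stage. Inductively, the margin stays above $3\gamma-C/R\ge2\gamma$. Hence the norm increases, and each stage starts with $\tilde\gamma\ge\gamma$. The failure probabilities sum to at most $C\eta$.

By (2) and Hölder continuity, (8) holds for the SGD iterates within stage $k$, with error $CR_k^{-b}$ for a smaller $b$. Over the stages, the $\psi$ terms telescope and the errors sum to $CR^{-b}$. ∎

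We finish with the capture argument of Absil & Kurdyka (2006). Let $u_*=\lim\hat z(\tau)$ and $\gamma=m(u_*)/4$. Decrease $\delta$ so that $m\le m(u_*)$ within distance $\delta$ of $u_*$.

Fix a small $\zeta>0$. Choose $\tau_0$ so that $\|\hat z(\tau)-u_*\|\le\zeta$ and $\|z(\tau)\|\ge2/\zeta$ for $\tau\ge\tau_0$. By Corollary 3, with probability at least $1-C\eta$ the relative error is at most $\zeta$ up to step $t_0=\lceil\tau_0/\eta\rceil$. In that case $\|\hat w_{t_0}-u_*\|\le3\zeta$ and $\|w_{t_0}\|\ge1/\zeta$, so Lemma 4 applies from $w_{t_0}$.

On the event of Lemma 4, suppose that $t>t_0$ is the first step with $\|\hat w_t-u_*\|>\delta/2$. A step from norm $\rho\ge1/\zeta$ has length at most $NG\rho^{L-1}e^{-2\gamma\rho^L}$. For small $\zeta$ we therefore have $\|\hat w_t-u_*\|\le\delta$, and so $m(w_t)\le m(u_*)$. Lemma 4 gives
$$\|\hat w_t-u_*\|\le3\zeta+\psi(m(u_*))-\psi(m(u_*)-6G\zeta)+C\zeta^b,$$
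where $\psi$, $b$ and this $C$ do not depend on $\zeta$. For small $\zeta$ the right side is below $\delta/2$, a contradiction. Hence $\|\hat w_t-\hat z(\eta t)\|\le\delta$ for all $t$. ∎

## B Proofs for Section 5

### B.1 Proof of Theorem 3

**The network.** Choose $g\in(1/\kappa,1)$ with $g/(1-g)<p$. Then choose $\alpha\in(0,1/2]$ so small that $g'=(1+\alpha)g$ satisfies
$$g'<1,\qquad\frac{(1+2\alpha)g'}{1-g'}<p,\qquad\frac{2+3\alpha}{2g}<\kappa. \tag{9}$$
For $w=(x,y,s)$, define
$$f_0=gx^2+y^2+s^2,\qquad f_\pm=(1+\alpha)(gx^2+y^2)-s^2\pm\alpha gxy.$$
Every quadratic form on $\mathbb R^3$ is a sum of three squares of linear forms minus three such squares. So these are the outputs of a one-filter network on three inputs with six patches each. Condition (1) holds with $H=2+3\alpha$. Fix $\gamma<g$ with $H/(2\gamma)<\kappa$.

Let $R$ be large, and put $\omega^2=\eta e^{-(1+2\alpha)gR^2}$. The checkpoint is $w_0=(R,0,s_0)$ with $s_0=\vartheta\omega$, where $\vartheta\in(0,1]$ is a constant chosen in Step 3. Its loss is $\epsilon\le e^{-gR^2}$, and $\tilde\gamma(w_0)\ge\gamma$ by (3). Constants below depend only on $g$ and $\alpha$.

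Write $\rho=\|w\|$ and $\lambda=\alpha g/4$. On the cone $\mathcal K=\{s^2\le\frac{\alpha g}{16}(x^2+y^2)\}$,
$$f_0\ge g\rho^2,\qquad f_0+\lambda\rho^2\le f_\pm\le2\rho^2,\qquad\|\nabla f_j\|\le4\rho. \tag{10}$$
Let $S$ be the exit time from $\mathcal K$. Step $t$ samples $\sigma_t\in\{0,+1,-1\}$ and adds $h_t\nabla f_{\sigma_t}(w_t)$, where $h_t=\eta/(1+e^{f_{\sigma_t}(w_t)})$. A step with $\sigma_t=0$ multiplies $x$ by $1+2gh_t$, and multiplies $y$ and $s$ by $1+2h_t$. The other steps multiply $s$ by $1-2h_t$.

**Step 1: basic estimates.** For $t<S$, (10) gives
$$4gh_t\rho_t^2\le\rho_{t+1}^2-\rho_t^2\le1. \tag{11}$$
Put $\bar h_t=\eta e^{-f_0(w_t)}$. Then $\bar h_t\rho_t^2\le C\,\mathbb E_t[\rho_{t+1}^2-\rho_t^2]$. Comparing a sum with an integral, for all $\mu>0$ and $k\ge0$,
$$\mathbb E_k\sum_{k\le t<S}\bar h_t\rho_t^2e^{-\mu(\rho_t^2-R^2)}\le Ce^\mu/\mu. \tag{12}$$
In particular, $\Theta=\sum_{t<S}\bar h_t\rho_t^2e^{-\lambda\rho_t^2}$ has mean at most $Ce^{-\lambda R^2}$. By (10), $\Theta$ bounds the sum of $h_t\rho_t^2$ over the steps $t<S$ with $\sigma_t\ne0$.

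Let $\Pi_t=\prod_{k<t:\,\sigma_k=0}(1+2h_k)$. Since $1+2gh\ge(1+2h)^g$, for $t\le S$ we have
$$\Pi_t^g\le\rho_t/R,\qquad0<s_t\le s_0\Pi_t. \tag{13}$$

**Step 2: the noise in $y$.** Let $Y_t=y_t/\Pi_t$, which changes only when $\sigma_t\ne0$. With $\bar f=(f_++f_-)/2$, define
$$k_t=\frac{\eta\alpha gx_t}{(1+e^{\bar f(w_t)})\Pi_t},\qquad Z_t=\sum_{i<t\wedge S}\sigma_ik_i,\qquad Z^*=\max_{t\le T}|Z_t|.$$
Then $Z_t$ is a martingale. The derivative of $1/(1+e^f)$ is at most $e^{-f}$ in absolute value, and $|f_\pm-\bar f|\le|xy|$. So for $t<S$,
$$|Y_{t+1}-Y_t-\sigma_tk_t|\le\bar h_te^{-\lambda\rho_t^2}(3+x_t^2)|Y_t|\le4\bar h_t\rho_t^2e^{-\lambda\rho_t^2}|Y_t|.$$
If $\Theta\le1/8$, summing gives $\max_{t\le T\wedge S}|Y_t|\le2Z^*$ and
$$|Y_{T\wedge S}-Z_T|\le8\Theta Z^*. \tag{14}$$

We now bound $Q=\sum_{t<T\wedge S}k_t^2$ on both sides. For $t<S$,
$$(2\bar f-f_0)(w_t)\ge(1+2\alpha)gR^2+\tfrac g2(\rho_t^2-R^2)-5.$$
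If $\rho_t\le2R$, this holds because $2\bar f-f_0=(1+2\alpha)(gx^2+y^2)-3s^2$ and $s_t\le1$ by (13). If $\rho_t>2R$, it holds because $2\bar f-f_0\ge g\rho_t^2$. Consequently
$$k_t^2\le e^5\omega^2\,\bar h_t\rho_t^2e^{-g(\rho_t^2-R^2)/2}.$$
By (12), $\mathbb E_i\sum_{i\le t<S}k_t^2\le C\omega^2$ for every $i$. Hence
$$\mathbb EQ^2\le2\,\mathbb E\sum_{i<S}k_i^2\,\mathbb E_i\sum_{i\le t<S}k_t^2\le C\omega^4.$$
The Burkholder–Davis–Gundy inequality gives $\mathbb E(Z^*)^4\le C\omega^4$.

For the lower bound, let $T_1=\lfloor e^{gR^2}/(\eta R^2)\rfloor$, which is at most $T$. While $w_t\in\mathcal K$ and $\rho_t\le2R$, a step has length at most $8\eta Re^{-gR^2}$. By induction, the iterates up to time $T_1$ lie within $9/R$ of $(R,0,0)$, and hence in $\mathcal K$. For these iterates, $x_t\ge R/2$, $\Pi_t\le2$ and $\bar f(w_t)\le g'R^2+C$. So
$$Q\ge cT_1\eta^2R^2e^{-2g'R^2}\ge c\omega^2,\qquad\mathbb EZ_T^2=\tfrac23\mathbb EQ\ge c\omega^2.$$

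By the Paley–Zygmund and Markov inequalities, there are constants $c_1,C_1,c_2$, independent of $\vartheta$, such that the event
$$\mathcal E=\{|Z_T|\ge2c_1\omega,\quad Z^*\le C_1\omega,\quad\Theta\le e^{-\lambda R^2/2}\}$$
has probability at least $c_2$. On $\mathcal E$, (14) gives $c_1\omega\le|Y_{T\wedge S}|\le2C_1\omega$.

**Step 3: $s$ overtakes $x$.** Choose $\vartheta$ with $\vartheta^2\le\alpha gc_1^2/16$, and work on $\mathcal E$. By (13), $w_{T\wedge S}\in\mathcal K$. Hence $S>T$, and $w_T$ has zero training error.

The steps with $\sigma_t\ne0$ multiply $s$ by a total factor of at least $1-2\Theta$. Their increments to $x$ have total size at most $4\Theta$. Also, $1+2gh\le(1+2h)^{g'}$ for $2h\le\alpha$. Therefore
$$s_T\ge s_0\Pi_T/2,\qquad|y_T|\le Cs_T,\qquad|x_T|\le2R\,\Pi_T^{g'}.$$
Suppose that $s_T<2|x_T|$. Then $\Pi_T^{1-g'}<8R/s_0$ and $\rho_T\le C|x_T|$, so
$$\rho_T^2\le CR^2(R^2/\omega^2)^{g'/(1-g')}.$$
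We have $\omega^2\ge(\eta\epsilon)^{1+2\alpha}$ and $R^2\le g^{-1}\log(1/\epsilon)$. By (9), for large $R$ this implies $\rho_T^2<\frac13(\eta\epsilon)^{-p}$.

On the other hand, (10) and (11) show that every step before $T$ increases $\rho^2$ by at least $\eta e^{-2\rho_T^2}$. Thus $e^{3\rho_T^2}\ge\rho_T^2e^{2\rho_T^2}\ge\eta T$, which gives $\rho_T^2\ge\frac13(\eta\epsilon)^{-p}$. This contradiction proves that $s_T\ge2|x_T|$ on $\mathcal E$.

**Step 4: the barrier.** Exchanging the examples $+$ and $-$ changes the sign of $y_t$ and preserves $\mathcal E$. So with probability at least $c_2^2/2$, two independent runs both satisfy $\mathcal E$ and have opposite signs of $y_T$. Their segment then contains a point with $y=0$. At that point $s>0$ and $s\ge2|x|$, so $f_\pm=g'x^2-s^2<0$. ∎

### B.2 Proof of Theorem 4

Write $[a]_+=\max\{a,0\}$, with derivative $0$ at $0$, and define
$$f_0=[x]_++[y]_++[-y]_++[s]_+,\qquad f_\pm=[3x\pm y]_++[11y]_++[-11y]_+-[4s]_+.$$
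These are the outputs of a one-filter ReLU network on three inputs with five patches each. Start from $w_0=(R,0,1)$ with $R$ large. The margin tends to one as $R\to\infty$, and the loss is $\epsilon\le e^{-R}$.

Condition on the first sampled example being $\sigma\in\{+1,-1\}$. Then $y_1$ has sign $\sigma$, and every later step increases $\sigma y$. Define $h_t$ as in Section B.1. Let $X_t$ be the sum of $h_k$ over the steps $k<t$ that sample example $0$, and let $\Theta_t$ be the sum over the other steps. While $\Theta_t\le1/8$, induction gives
$$x_t=R+X_t+3\Theta_t,\qquad s_t=1+X_t-4\Theta_t,\qquad X_t\le\sigma y_t\le X_t+12\Theta_t.$$
In particular $x_t$, $s_t$ and $3x_t\pm y_t$ stay positive, and
$$R\le f_0(w_t)\le R+3X_t+3,\qquad f_\pm(w_t)\ge3R+9X_t-4.$$
It follows that, for such $t\ge1$,
$$\mathbb E_t[\Theta_{t+1}-\Theta_t]\le Ce^{-2R}e^{-6X_t}\,\mathbb E_t[X_{t+1}-X_t].$$
The increments of $X_t$ are at most one, so $\sum_te^{-6X_t}(X_{t+1}-X_t)\le C$. Also $\Theta_1\le e^{4-3R}$. By Markov's inequality, $\Theta_t$ never exceeds $1/8$, except with probability $Ce^{-2R}$.

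Each step on example $0$ then increases $e^{3X_t}$ by at least $\eta e^{-R-3}$. With probability $1-o(1)$ as $R\to\infty$, there are at least $T/4$ such steps. Since $\eta T\ge e^{11R}$, we obtain $X_T\ge3R$. Therefore $w_T$ has zero training error, and
$$3x_T-4s_T=3R-4-X_T+25\Theta_T<0.$$
Two independent runs begin with opposite signs $\sigma$ with probability $2/9$. If both also satisfy the last display, their segment contains a point with $y=0$ and $x,s>0$, where $f_\pm=3x-4s<0$. A barrier thus occurs with probability at least $2/9-o(1)\ge1/5$. ∎
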